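\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newenvironment{prosealgorithm}[1]
  {\begin{quote}\textbf{\textit{#1}:}\ \ignorespaces}{\end{quote}}

\newcommand{\TBP}{\textsc{Timely Bin Packing}}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\TG}{TG}

\title{Online Timely Bin Packing with Restricted Sizes:\\
Sharp Thresholds at $1/3$ and $1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In online \TBP{}, every item has a size, an arrival time, and a deadline, and a bin leaves as soon as it is packed. Chiang, Hon, Huang, and Yang recently showed that their algorithm Thrifty-Greedy is $2$-competitive, and that it is an optimal deterministic algorithm when all sizes are equal or lie in $\{1/3,2/3\}$. We study how far these guarantees extend.

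For every set of allowed sizes, the optimal deterministic ratio is either $1$ or at least $3/2$, and we characterize the first case. Thrifty-Greedy is optimal on every set contained in $(0,1/3]$ or in $[1/3,1]$. It is suboptimal on $(0,\alpha]$ whenever $1/3<\alpha\le1/2$, and its ratio on $(0,1/2]$ is already $2$. We give a modification that keeps these guarantees and is also optimal on every set contained in $(0,1/2]$, with ratio at most $3/2$. The value $1/2$ is a sharp threshold: for every $\alpha>1/2$, no deterministic algorithm has a ratio below $5/3$ on $(0,\alpha]$. The best published lower bound was $3/2$, even for unrestricted sizes. Finally, for sizes in $(0,\alpha]$ with $\alpha\le1/2$, we determine the optimal deterministic ratio for every enlargement of the online bins.
\end{abstract}

\section{Introduction}

In classical online \textsc{Bin Packing}, the performance of an algorithm depends strongly on the item sizes. As the largest size tends to $0$, even Next-Fit becomes asymptotically optimal.

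We study the role of the sizes in online \TBP{}, which is due to Khattar~\cite{khattar}. In this model an item may wait until its deadline, but a bin must be filled and sent away in a single moment. One may think of a carrier that collects parcels in a depot and pays for every truck that leaves. Such a carrier usually accepts only certain parcel formats, or only parcels up to a certain size. We would like to know what such a restriction is worth, and whether an algorithm has to know the restriction in order to profit from it.

\subsection{Problem Definition}

An input $I$ is a finite sequence of items, listed in order of arrival. Item $p_i$ has a size $s_i\in(0,1]$ and an interval $[a_i,d_i]$ from its arrival time to its deadline. A \emph{bin} is a set of items of total size at most $1$, together with a packing time that lies in all their intervals. Every item must be put in a bin. An online algorithm learns of an item when it arrives, and it sees all arrivals at time $t$ before packing any bin at time $t$. An item is \emph{pending} from its arrival until it is packed.

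We write $\mathcal A(I)$ for the number of bins used by algorithm $\mathcal A$, and $\OPT(I)$ for the offline minimum. Let $S\subseteq(0,1]$ be nonempty. We call $\mathcal A$ \emph{$\gamma$-competitive on $S$} if $\mathcal A(I)\le\gamma\,\OPT(I)$ whenever all sizes in $I$ belong to $S$. The infimum of such $\gamma$ is the \emph{ratio} of $\mathcal A$ on $S$. Let $\rho(S)$ be the infimum of this ratio over all deterministic online algorithms, including those designed for $S$. An algorithm with ratio $\rho(S)$ is \emph{optimal on $S$}. All our lower-bound constructions can be repeated in disjoint periods of time, so allowing an additive constant would not change our results.

The \emph{priority order} sorts items by deadline, and then by index. The words ``first'' and ``precede'', applied to items, refer to this order. We write $u\preceq v$ if $u$ precedes or equals $v$. The total size of a set $X$ of items is $w(X)$. An item is \emph{tight} if its deadline equals its arrival time. A \emph{tight load} $\ell$ is a finite set of tight items that arrive together and have total size $\ell$. Its items may be taken as small as we like.

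\subsection{Prior Work}

Aminian~\cite{aminian} gave the $2$-competitive algorithm Discrete-Greedy. It follows an optimal fractional packing and gives every split item a bin of its own. Aminian also showed that ratio $1$ is attainable for a single size, that $\rho(\{1/3,2/3\})\ge3/2$, and that randomized algorithms cannot beat $3/2$ on unrestricted sizes. (We quote these results from the account in~\cite{chhy}.)

Our starting point is the following algorithm of Chiang, Hon, Huang, and Yang~\cite{chhy}. We denote its cost by $\TG(I)$.

\begin{prosealgorithm}{Thrifty-Greedy}
While some pending item has the current time as its deadline, open a bin and go through all pending items in priority order. Add each item that fits, skip each item that does not, and then close the bin.
\end{prosealgorithm}

They proved that the ratio of Thrifty-Greedy is $1$ on every singleton \cite[Theorem~2]{chhy}, $2$ on $(0,1]$ \cite[Theorem~4]{chhy}, and $3/2$ on $\{1/3,2/3\}$ \cite[Theorem~6]{chhy}. They call the two restricted guarantees \emph{opportunistic}, because the algorithm is optimal on these sets without being told the set.

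\subsection{Our Contributions}

These results invite two questions. On which other sets is Thrifty-Greedy optimal? And how large may the items be before the ratio $3/2$ is out of reach for every algorithm?

Call a size $s\in S$ \emph{solitary} if $s+s'>1$ for all $s'\in S$. Call $S$ \emph{flat} if $\lfloor1/s\rfloor$ has the same value for all non-solitary $s\in S$. The following table summarizes our main results.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lcc}
\hline
Set $S$ of sizes & Thrifty-Greedy & $\rho(S)$\\
\hline
flat & $1$ & $1$\\
not flat, contained in $(0,1/3]$ or in $[1/3,1]$ & $3/2$ & $3/2$\\
$(0,\alpha]$ with $1/3<\alpha<1/2$ & $\ge5/3$ & $3/2$\\
$(0,1/2]$ & $2$ & $3/2$\\
$(0,\alpha]$ with $1/2<\alpha\le1$ & $2$ & $\ge5/3$\\
\hline
\end{tabular}
\end{center}

\paragraph{Arbitrary sets of sizes.}
We show that $\rho(S)=1$ if $S$ is flat and $\rho(S)\ge3/2$ otherwise (Theorems~\ref{thm:flat} and~\ref{thm:gap}). In particular, and unlike in the classical problem, the ratio on $(0,\alpha]$ does not tend to $1$ with $\alpha\to0$. It stays at $3/2$, even for randomized algorithms (Theorem~\ref{thm:random}).

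\paragraph{The threshold at $1/3$.}
Thrifty-Greedy is optimal on every set that lies on one side of $1/3$, that is, in $(0,1/3]$ or in $[1/3,1]$. This includes the result of~\cite{chhy} for $\{1/3,2/3\}$, and our proof needs no input conversion. If either interval is extended past $1/3$ by any amount, the ratio of Thrifty-Greedy rises to at least $5/3$ (Appendix~\ref{app:tg}).

\paragraph{The threshold at $1/2$.}
We propose an algorithm called \emph{Paired-Greedy}. It is $2$-competitive in general. Without knowing $S$, it is optimal whenever $S$ is flat, $S\subseteq[1/3,1]$, or $S\subseteq(0,1/2]$ (Corollary~\ref{cor:class}). On $(0,1/2]$ it lowers the ratio from $2$ to $3/2$. We then prove that $\rho((0,\alpha])\ge5/3$ for every $\alpha>1/2$ (Theorem~\ref{thm:53}). Hence
\[
  \rho((0,\alpha])=3/2\quad\Longleftrightarrow\quad\alpha\le1/2 .
\]

\paragraph{Larger bins.}
Suppose that the online bins have capacity $c\ge1$, while $\OPT$ keeps unit bins. For sizes in $(0,\alpha]$ with $\alpha\le1/2$, the optimal deterministic ratio falls through the values $3/2,4/3,5/4,\ldots$ as $c$ grows, and we locate every jump (Theorem~\ref{thm:stairs}). For unrestricted sizes and $c\le2$, Thrifty-Greedy is $(3-c)$-competitive. Thus, for each integer $k\ge2$, it beats $1+1/k$ as soon as $c>2-1/k$. No deterministic algorithm does so with $c<2-1/k$ (Theorem~\ref{thm:aug}).

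\subsection{Other Related Work}

Bounds in terms of the largest size go back to Johnson et al.~\cite{johnson}, and the classification of sizes by $\lfloor1/s\rfloor$ underlies the Harmonic algorithm~\cite{lee}. Larger online bins were studied for the classical problem by Csirik and Woeginger~\cite{csirik} and by Epstein and van Stee~\cite{epstein}. Offline \TBP{} is a clique partition problem on weighted interval graphs~\cite{chen,myung}. Chiang, Hon, Iwama, and Yang~\cite{chiy} consider a stricter online model, in which each item must be assigned to a bin on arrival. Their lower bound of $11/5$ does not apply when items may wait.

\section{The Proposed Algorithm}
\label{sec:algorithm}

The \emph{prefix} of a set of items is its longest initial segment, in priority order, that fits in one bin. The next item, if there is one, is the \emph{blocker}. Each bin of Thrifty-Greedy contains the prefix of the pending items and skips the blocker.

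A prefix and its blocker have total size more than $1$, so an algorithm that disposes of both keeps pace with one optimal bin. This is the idea behind Discrete-Greedy. If sizes are at most $1/2$, two blockers can share a bin, so we let one blocker wait for the next. Doing this from the start would lose optimality on flat sets. We therefore begin with Thrifty-Greedy and switch only when needed.

\begin{prosealgorithm}{Paired-Greedy}
The algorithm works in \emph{steps}. At most one pending item is \emph{reserved} at any time.

\emph{Phase 1.} Run Thrifty-Greedy, counting each bin as one step. This phase ends as soon as, after the arrivals at some time, the sizes seen so far include one below $1/3$, one above $1/3$, and none above $1/2$. It may never end.

\emph{Transition.} Let $m$ be the number of steps so far, and let $r=m\bmod3$. If $r=0$, do nothing. Otherwise, let $X$ be the set of items that were pending immediately after step $m$. If $X\neq\emptyset$, reserve its first item when $r=1$, and pack its prefix in one bin when $r=2$.

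\emph{Phase 2.} While some pending item has the current time as its deadline, perform the following step.
\begin{enumerate}
\item If there are unreserved pending items, pack their prefix in one bin. Let $q'$ be their blocker, if it exists.
\item If an item $q$ is reserved, pack $q$ and $q'$ in one more bin, or in two bins if they do not fit together. Otherwise, reserve $q'$. In both cases, ignore $q'$ if it does not exist.
\end{enumerate}
\end{prosealgorithm}

The transition involves only items that were present at step $m$. In the analysis we treat it as a part of that step.

Our upper bounds rest on one lemma, a form of the standard busy-period argument for earliest-deadline-first scheduling. A \emph{step procedure} removes all items of an input in steps at times $t_1\le\dots\le t_n$. Step $j$ removes some pending items. These include the first pending item, which we call the \emph{trigger} $\tau_j$ and which must have deadline $t_j$. Both algorithms above are step procedures.

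Fix an optimal packing. Let $o(j)$ be the number of its bins with packing time at most $t_j$, and let $o(0)=0$. Let $\pi(j)$ be the last step before $j$ that leaves no item $u\preceq\tau_j$ pending, or $0$ if there is no such step. We call steps $\pi(j)+1,\dots,j$ the \emph{run} ending at $j$, and we define
\[
  U_j=\{u: u\preceq\tau_j\text{ and $u$ is removed after step }\pi(j)\}.
\]
By definition, each step of the run except the last leaves an item of $U_j$ pending.

Finally, call an input \emph{busy} if, when Thrifty-Greedy is run on it, every bin but the last leaves an item pending, and the last bin contains a single item. If there are at least two bins, this item was skipped by the next-to-last bin.

\begin{lemma}\label{lem:run}
The following hold for every step $j$.
\begin{enumerate}
\item[(a)] In any step procedure, $o(j)-o(\pi(j))\ge\OPT(U_j)\ge w(U_j)$.
\item[(b)] If the procedure is Thrifty-Greedy, then $U_j$ is busy and $\TG(U_j)=j-\pi(j)$.
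\end{enumerate}
Consequently, if $\TG(U)\le\gamma\,\OPT(U)$ for all busy inputs $U$ with sizes in $S$, then Thrifty-Greedy is $\gamma$-competitive on $S$.
\end{lemma}

\begin{proof}
(a) Every item of $U_j$ has deadline at most $t_j$. If $\pi(j)>0$, such an item is neither removed nor pending at the end of step $\pi(j)$, so it arrives strictly after $t_{\pi(j)}$. The optimal bins counted by $o(j)-o(\pi(j))$ therefore contain all of $U_j$.

(b) The trigger of each step of the run lies in $U_j$, since it is $\tau_j$ or precedes a pending item of $U_j$. In each of these steps, the pending items of $U_j$ are scanned before all others, so the decisions about them do not depend on the others. By induction on the steps, Thrifty-Greedy on input $U_j$ packs bins at times $t_{\pi(j)+1},\dots,t_j$ and puts the same items of $U_j$ in them. Each of these bins but the last leaves an item pending. At step $j$ all of $U_j$ has arrived, and its last item $\tau_j$ is the first pending one. So the last bin contains only $\tau_j$, and nothing remains.

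For the final claim, (a) and (b) give $j-\pi(j)\le\gamma\,(o(j)-o(\pi(j)))$. Induction yields $j\le\gamma\,o(j)$ for all $j$.
\end{proof}

\section{Performance Analysis}

We first treat flat sets and sets on one side of $1/3$. On these sets Phase~1 never ends, so the two algorithms coincide. We then use the results to analyze Phase~2.

\subsection{Flat Sets of Sizes}

An item that fits with no other item is alone in every packing, and it does not affect the other bins of Thrifty-Greedy. Deleting it lowers both $\TG$ and $\OPT$ by one. So, if $S$ is flat, we may delete all items of solitary size. The remaining sizes lie in $(1/(\kappa+1),1/\kappa]$ for a single integer $\kappa$, and a set of such items fits in a bin exactly when it has at most $\kappa$ members. Replacing every size by $1/\kappa$ therefore changes neither $\TG$ nor $\OPT$. The result for a single size \cite[Theorem~2]{chhy} now gives the following.

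\begin{theorem}\label{thm:flat}
Thrifty-Greedy is $1$-competitive on every flat set.
\end{theorem}

\subsection{Sizes on One Side of \texorpdfstring{$1/3$}{1/3}}

Let $U$ be a busy input on which Thrifty-Greedy uses $m$ bins, and let $p$ be the item in the last bin. We want to show that $2m\le3\OPT(U)$. This is clear for $m=1$, so let $m\ge2$.

\begin{lemma}\label{lem:below}
If all sizes in $U$ are at most $1/3$, then $2m\le3\OPT(U)$.
\end{lemma}

\begin{proof}
Each of the first $m-2$ bins skips an item, so its load exceeds $2/3$. Bin $m-1$ skips $p$, so the last two bins have total load more than $1$. Hence $3\OPT(U)\ge3w(U)>2m-1$, and the claim follows by integrality.
\end{proof}

For sizes strictly above $1/3$, the ratio $3/2$ follows from the familiar charging argument for maximal matchings. The difficulty lies in optimal bins with three items of size exactly $1/3$. On a busy input, at most one such bin is overcharged.

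\begin{lemma}\label{lem:above}
If all sizes in $U$ lie in $[1/3,2/3]$, then $2m\le3\OPT(U)$.
\end{lemma}

\begin{proof}
Divide the unit cost of each bin of Thrifty-Greedy equally among its items. Each item receives a charge of $1$, $1/2$, or $1/3$. Call an item \emph{lonely} if its charge is $1$. Fix an optimal packing of $U$. We observe the following.
\begin{quote}
$(*)$ If a lonely item $u$ shares an optimal bin with another item $v$, then Thrifty-Greedy packs $v$ in an earlier bin than $u$.
\end{quote}
Indeed, $u$ is packed at its deadline. By then $v$ has arrived, and it would have joined $u$ if it were still pending.

By $(*)$, an optimal bin contains at most one lonely item. Its total charge is thus at most $3/2$, unless it has three items and one of them is lonely. In that case the charge is at most $2$, and all three items have size $1/3$. A lonely item of size $1/3$ fits with every other item, so its bin leaves nothing pending. As $U$ is busy, this item is $p$. Summing over the optimal bins gives $2m\le3\OPT(U)+1$.

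It remains to exclude equality. If equality holds, the optimal bin of $p$ consists of three items of size $1/3$ with charges $(1,\frac12,\frac12)$. Every other optimal bin has charges $(1,\frac12)$ or $(\frac12,\frac12,\frac12)$. In particular, no item has charge $1/3$.

Bin $m-1$ of Thrifty-Greedy skips $p$, so its load exceeds $2/3$. It therefore contains exactly two items, and one of them, $v$, is larger than $1/3$. The optimal bin of $v$ has at most two items, so it consists of $v$ and a lonely item $u$. By $(*)$, $u$ lies in bin $m$, that is, $u=p$. But the optimal bin of $p$ has three items, a contradiction.
\end{proof}

When all sizes are at least $1/3$, an item larger than $2/3$ fits with no other item and may be deleted as before. Lemmas~\ref{lem:run}, \ref{lem:below}, and~\ref{lem:above} thus yield the next theorem.

\begin{theorem}\label{thm:third}
Thrifty-Greedy is $3/2$-competitive on $(0,1/3]$ and on $[1/3,1]$.
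\end{theorem}

\subsection{Items of Size at Most \texorpdfstring{$1/2$}{1/2}}

Consider an input $I$ on which Phase~1 ends after $m$ steps and Paired-Greedy makes $n$ steps in total. We make no assumption yet on items that arrive after the transition. Recall that $r=m\bmod3$, and set
\[
  v_i=\begin{cases}2/3&\text{if }i<m,\\ (2+r)/3&\text{if }i=m,\\ 1&\text{if }i>m,\end{cases}
  \qquad V_j=\sum_{i=1}^j v_i .
\]
Intuitively, step $i$ keeps pace with $v_i$ optimal bins. The transition is designed so that $V_m=(2m+r)/3=\lceil2m/3\rceil$ is an integer.

\begin{lemma}\label{lem:pace}
For $0\le j\le n$, we have $o(j)\ge V_j$.
\end{lemma}

\begin{proof}
Since Phase~1 ends only after step $m$, the sizes seen up to that step lie all in $(0,1/3]$ or all in $[1/3,1/2]$. For $j\le m$, Lemma~\ref{lem:run} and Theorem~\ref{thm:third} give $o(j)-o(\pi(j))\ge\frac23(j-\pi(j))$, and hence $o(j)\ge2j/3$ by induction. As $o(m)$ is an integer, the lemma holds for all $j\le m$.

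To handle later steps, assign a set $E_i$ of items to each step $i$.
\begin{itemize}
\item For $i<m$, it is the prefix packed in that step.
\item For $i=m$, it is that prefix together with the items reserved or packed in the transition.
\item For $i>m$, it is the prefix of that step together with its blocker $q'$, if any.
\end{itemize}
These sets are disjoint, because a reserved item is excluded from the next prefix and blocker and is packed in the next step.

Let $j>m$ and $\pi(j)<i<j$. We claim that $E_i\subseteq U_j$ and $w(E_i)\ge v_i$. Some $u\in U_j$ is pending after step $i$. So each prefix taken in step $i$ has a blocker, and this blocker is $u$ or precedes $u$. This shows $E_i\subseteq U_j$. If $i>m$, or if $i=m$ and $r=1$, then $E_i$ is a prefix with its blocker, and $w(E_i)>1=v_i$. In the remaining cases, $E_i$ is one prefix, or two prefixes if $i=m$ and $r=2$. Each of these has total size at least $2/3$: either its blocker has size at most $1/3$, or it contains at least two items with sizes in $[1/3,1/2]$. This proves the claim.

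Summing over $i$ gives $w(U_j)\ge V_{j-1}-V_{\pi(j)}$. This inequality is strict. If $\tau_j$ lies in none of these sets $E_i$, it adds to $w(U_j)$. Otherwise $\tau_j$ was reserved, and the set containing it has $w(E_i)>v_i$. By Lemma~\ref{lem:run}(a) and induction,
\[
  o(j)\ \ge\ o(\pi(j))+w(U_j)\ >\ V_{j-1}.
\]
Since $V_{j-1}$ is an integer, $o(j)\ge V_{j-1}+1=V_j$.
\end{proof}

\begin{theorem}\label{thm:paired}
Paired-Greedy is $3/2$-competitive on $(0,1/2]$ and $2$-competitive on $(0,1]$.
\end{theorem}

\begin{proof}
If Phase~1 never ends, the claims follow from Theorem~\ref{thm:third} and \cite[Theorem~4]{chhy}. Otherwise, Lemma~\ref{lem:pace} gives $\OPT(I)\ge V_n=(2m+r)/3+(n-m)$.

Suppose that all sizes are at most $1/2$, so that $q$ and $q'$ always fit together. Split the cost of their bin equally between the reservation of $q$ and the step that packs $q$. No step of Phase~2 both reserves an item and packs a reserved item, so each such step pays at most $3/2$. The transition pays at most $r/2$. The total is at most $m+r/2+\frac32(n-m)=\frac32V_n$.

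For arbitrary sizes, let each step of Phase~2 pay one bin for its prefix and one for its blocker. The transition pays at most $r$. The total is at most $m+r+2(n-m)$, which is at most $2V_n$ because $r\le m$.
\end{proof}

\section{Lower Bounds for Online Algorithms}

Our deterministic bounds for unit bins use one gadget. It is specified by sizes $x<y$ and nonempty multisets of sizes $T$ and $T'$ such that
\begin{equation}\label{eq:gadget}
  w(T)+y\le1<w(T)+x+y
  \qquad\text{and}\qquad
  w(T')+x\le1<w(T')+y .
\end{equation}

\begin{prosealgorithm}{Gadget at time $t$}
Release tight items with sizes $T$, an item $X$ of size $x$ with deadline $t+1$, and an item $Y$ of size $y$ with deadline $t+2$. If the algorithm packs $Y$ at time $t$, release tight items with sizes $T$ again at time $t+2$. Otherwise, release tight items with sizes $T'$ at time $t+1$.
\end{prosealgorithm}

\begin{lemma}\label{lem:gadget}
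Any deterministic online algorithm spreads the items of the gadget over at least three bins. Offline, two bins suffice.
\end{lemma}

\begin{proof}
In the first branch, the algorithm packs total size $w(T)+x+y>1$ by time $t+1$, and it needs a third bin at time $t+2$. Offline, pack $X$ with the tight items at time $t$, and $Y$ with those at time $t+2$.

In the second branch, the algorithm needs a bin at time $t$, and afterwards it packs total size at least $w(T')+y>1$. Offline, pack $Y$ with the tight items at time $t$, and $X$ with those at time $t+1$.
\end{proof}

\subsection{Sets That Are Not Flat}

Suppose that $S$ is not flat. Then it contains sizes $x<y$ with $x+y\le1$ and $\lfloor1/x\rfloor>\lfloor1/y\rfloor$. Indeed, if some non-solitary $y$ exceeds $1/2$, take any $x\in S$ that fits with it. Otherwise, take any two non-solitary sizes with different values of $\lfloor1/s\rfloor$.

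Let $T$ consist of $\lfloor(1-y)/x\rfloor\ge1$ copies of $x$. It satisfies the first condition in~\eqref{eq:gadget}. Next, let $\kappa=\lfloor1/x\rfloor\ge2$. Then $\kappa$ copies of $x$ fit in a bin, and $\kappa$ copies of $y$ do not. Replace the copies of $x$ by copies of $y$ one at a time. At the replacement that first causes an overflow, the other $\kappa-1$ sizes form a multiset $T'$ satisfying the second condition. Lemma~\ref{lem:gadget} now extends Aminian's bound for $\{1/3,2/3\}$ as follows.

\begin{theorem}\label{thm:gap}
If $S$ is not flat, then $\rho(S)\ge3/2$.
\end{theorem}

Together with Theorems~\ref{thm:flat}, \ref{thm:third}, and~\ref{thm:paired}, this gives our classification.

\begin{corollary}\label{cor:class}
Let $S$ be flat, or contained in $(0,1/2]$, or contained in $[1/3,1]$. Then $\rho(S)=1$ if $S$ is flat, $\rho(S)=3/2$ otherwise, and Paired-Greedy is optimal on $S$. If $S$ is flat or lies on one side of $1/3$, Thrifty-Greedy is optimal on $S$ as well.
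\end{corollary}

\subsection{Items Slightly Larger Than \texorpdfstring{$1/2$}{1/2}}

We now offer the algorithm a choice between a tiny item and an item just above $1/2$. Either choice costs it two bins. The offline packing makes the opposite choice and pays one bin. We then play a gadget that has room offline for the item left behind.

\begin{theorem}\label{thm:53}
For every $\alpha\in(1/2,1]$, we have $\rho((0,\alpha])\ge5/3$.
\end{theorem}

\begin{proof}
Choose $0<\eta<1/10$ with $1/2+5\eta\le\alpha$. At time $0$, release a tight item $A$ of size $1/2-3\eta$, an item $E$ of size $\eta$ with deadline $1$, and an item $L$ of size $1/2+3\eta$ with deadline $4$. Their total size is $1+\eta$.

\textbf{Case 1: the algorithm packs $L$ at time $0$.}
Then it uses at least two bins by time $1$. Play the gadget at time $2$ with
\[
  T=\{1/2-5\eta\},\quad x=\eta,\quad y=1/2+5\eta,\quad T'=\{1/2-4\eta\}.
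\]
These values satisfy~\eqref{eq:gadget}, so the algorithm uses at least three more bins.

Offline, pack $A$ with $E$ at time $0$, and pack the gadget as in Lemma~\ref{lem:gadget}. The bin containing $X$ is packed at time $2$ or $3$ and has load at most $1/2-3\eta$. So $L$ can be added to it.

\textbf{Case 2: the algorithm does not pack $L$ at time $0$.}
Play the gadget at time $1$ with
\[
  T=\{1/2-2\eta\},\quad x=1/2-2\eta,\quad y=1/2+\eta,\quad T'=\{1/2+2\eta\}.
\]
These values also satisfy~\eqref{eq:gadget}. Every item of the gadget has size at least $1/2-2\eta$, so none fits with $L$. The algorithm uses one bin at time $0$, a later bin for $L$, and at least three other bins for the gadget.

Offline, pack $A$ with $L$ at time $0$, and pack the gadget as in Lemma~\ref{lem:gadget}. The bin at time $1$ has load at most $1-\eta$. So $E$ can be added to it.

In both cases the algorithm uses at least five bins, while three suffice.
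\end{proof}

\subsection{Randomized Algorithms on Small Items}

Aminian's randomized lower bound of $3/2$ is stated for unrestricted sizes. We show that the same bound holds for arbitrarily small items. Randomization therefore cannot improve on Paired-Greedy on $(0,\alpha]$ when $\alpha\le1/2$.

\begin{theorem}\label{thm:random}
For every $\alpha\in(0,1]$, no randomized online algorithm has a ratio below $3/2$ on $(0,\alpha]$, where its cost on each fixed input is measured in expectation.
\end{theorem}

\begin{proof}
Fix an integer $N$, and choose $\eta>0$ with $\sigma=(1+2+\dots+N)\eta<\alpha$. At time $0$, release a tight load $1+\eta-\sigma$ and items $1,\dots,N$, where item $i$ has size $i\eta$ and deadline $i$. Choose $j\in\{1,\dots,N\}$ uniformly, and release a tight load $1-j\eta$ at time $j$. Offline, two bins suffice, with only item $j$ postponed to time $j$.

Any packing with two bins packs them at times $0$ and $j$. It must postpone a nonempty set of items, with deadlines at least $j$ and total size at most $j\eta$. This set is $\{j\}$. The choice at time $0$ is independent of $j$, so the expected cost is at least $3-1/N$. The same holds for some fixed $j$. Letting $N\to\infty$ completes the proof.
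\end{proof}

\section{Larger Bins}

Now let the online bins have capacity $c\ge1$, while $\OPT$ still uses unit bins. Prefixes, blockers, busy inputs, and Thrifty-Greedy are defined with respect to capacity $c$. Lemma~\ref{lem:run} holds with the same proof. We begin with a lower bound that serves both subsections.

\begin{lemma}\label{lem:auglb}
Let $\alpha\in(0,1]$, let $k\ge2$ be an integer, and let $1\le c<1+\alpha(1-1/k)$. With capacity $c$, no deterministic online algorithm has a ratio below $1+1/k$ on $(0,\alpha]$.
\end{lemma}

\begin{proof}
Choose $y\in(0,\alpha)$ with $1+y-y/k>c$. At time $0$, release a tight load $1-y$, an item $Y$ of size $y$ with deadline $k$, and $k-1$ items of size $y/k$ with deadline $k-1$. The total size is $1+y-y/k>c$.

If the algorithm packs $Y$ at time $0$, it uses at least two bins by time $k-1$. A tight load $1-y$ at time $k$ forces a third. Offline, two bins suffice, with only $Y$ postponed. The ratio is at least $3/2\ge1+1/k$.

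Otherwise, release a tight load $1-y/k$ at each of the times $1,\dots,k-1$. The algorithm needs a bin at each of the times $0,\dots,k-1$. It needs one more, since it packs $Y$ either at some other time or at a time when the total size packed exceeds $c$. Offline, pack $Y$ at time $0$ and one item of size $y/k$ with each later load. The ratio is at least $(k+1)/k$.
\end{proof}

\subsection{Items of Size at Most \texorpdfstring{$1/2$}{1/2}}

For small items, Lemma~\ref{lem:auglb} is exact. The ranges in the next theorem cover all capacities in $[1,1+\alpha)$. By monotonicity, the optimal ratio is $1$ for all larger capacities.

\begin{theorem}\label{thm:stairs}
Let $\alpha\in(0,1/2]$, let $k\ge2$ be an integer, and let
\[
  1+\alpha\Bigl(1-\frac1{k-1}\Bigr)\ \le\ c\ <\ 1+\alpha\Bigl(1-\frac1k\Bigr).
\]
With capacity $c$, the optimal deterministic ratio on $(0,\alpha]$ is exactly $1+1/k$.
\end{theorem}

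\begin{proof}
Only the upper bound remains. For $k=2$, use Paired-Greedy with unit bins. For $k\ge3$, make a step whenever a pending item reaches its deadline. Each step packs the prefix of the pending items. Every $k$th step then packs a second prefix, if anything is still pending. The cost is at most $1+1/k$ times the number of steps, so it suffices to show that $o(j)\ge j$ for all $j$.

Put $\beta=1+\alpha-c$. Then $(k-1)\beta\le\alpha\le1/2$, and hence $(k+1)\beta\le1$ because $k\ge3$. Let $\ell=j-\pi(j)-1$. We claim that $w(U_j)>\ell$. This is clear for $\ell=0$. Otherwise, write $\ell=hk+e$ with $0\le e\le k-1$. The first $\ell$ steps of the run pack at least $\ell+h$ prefixes. Each of them lies in $U_j$ and has a blocker in $U_j$, so its total size exceeds $c-\alpha=1-\beta$. The last one, together with its blocker, has total size more than $c=1-\beta+\alpha$. Therefore
\[
  w(U_j)\ >\ (\ell+h)(1-\beta)+\alpha
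  \ =\ \ell+h\bigl(1-(k+1)\beta\bigr)+(\alpha-e\beta)\ \ge\ \ell .
\]
By Lemma~\ref{lem:run}(a) and integrality, $o(j)-o(\pi(j))\ge j-\pi(j)$. Induction gives $o(j)\ge j$.
\end{proof}

\subsection{General Inputs}

To prove the ratio $2$, Chiang et al.\ pair a bin of Thrifty-Greedy with the bin of an item that it skipped \cite[Lemma~3]{chhy}. We combine their pairing with a volume bound, which becomes available on busy inputs.

\begin{theorem}\label{thm:aug}
With capacity $c\in[1,2]$, Thrifty-Greedy is $(3-c)$-competitive on $(0,1]$. For every integer $k\ge2$, its ratio is thus below $1+1/k$ if $c>2-1/k$. No deterministic online algorithm has a ratio below $1+1/k$ on $(0,1]$ if $c<2-1/k$.
\end{theorem}

\begin{proof}
The last claim is Lemma~\ref{lem:auglb} with $\alpha=1$. For the first, it suffices by Lemma~\ref{lem:run} to consider a busy input $U$ on which Thrifty-Greedy uses $m\ge2$ bins.

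We divide the bins into groups by going through them in order. If bin $i$ is not yet in a group, it becomes the \emph{leader} of a new group. Among the items pending after bin $i$ whose bins are not yet in a group, let $q_i$ be the first. If $q_i$ exists, its bin joins the group. Let $g$ be the number of groups and $h$ the number of groups with two bins, so that $m=g+h$.

\textbf{First bound: $\OPT(U)\ge g$.}
Let $U'$ consist of the items of the leaders and the items $q_i$. For each leader $i$ in turn, remove its items and $q_i$ at the packing time of bin $i$. This is a step procedure on $U'$ with $g$ steps.

Suppose that $u\in U'$ is pending after the step of leader $i$. Then the bin of $u$ belongs to a later group, so $q_i$ exists and precedes $u$. Bin $i$ skipped $q_i$. Hence $q_i$ and the items of bin $i$ that precede it have total size more than $c\ge1$. It follows that, in the run of this procedure ending at $j$, every step but the last removes items of $U_j$ of total size more than $1$. So $w(U_j)>j-\pi(j)-1$. As in the previous proof, $o(j)\ge j$ for all $j$, and thus $g\le\OPT(U')\le\OPT(U)$.

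\textbf{Second bound: $\OPT(U)\ge(c-1)g+h$.}
We show that $w(U)\ge(c-1)g+h$. A group with two bins has load more than $c$. Every bin but the last skips an item, so it has load more than $c-1$. This proves the bound unless bin $m$ is a group by itself. In that case bin $m-1$ is not a leader, since it skipped the item of bin $m$. It thus belongs to the group of a leader $i<m-1$. Bin $i$ has load more than $c-1$, and bins $m-1$ and $m$ have total load more than $c$. These two groups together have load more than $2(c-1)+1$, as required.

Combining the two bounds gives
\[
  m=(2-c)g+\bigl((c-1)g+h\bigr)\le(3-c)\OPT(U).\qedhere
\]
\end{proof}

\section{Conclusion}

Thrifty-Greedy is optimal on all subsets of $(0,\alpha]$ exactly when $\alpha\le1/3$, and a deterministic ratio of $3/2$ is attainable on $(0,\alpha]$ exactly when $\alpha\le1/2$. We leave three questions unanswered.
\begin{itemize}
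\item Is the lower bound $5/3$ tight when $\alpha$ is slightly larger than $1/2$?
\item Is some single algorithm optimal on every set of sizes? The two cases of Theorem~\ref{thm:53} punish opposite first decisions with different sizes, which may lead to a negative answer.
\item For unrestricted sizes, what is the optimal deterministic ratio at each capacity $c\in(1,2)$? Our two bounds meet only in the limit as $c$ approaches a value $2-1/k$ from below.
\end{itemize}

\section*{AI Methodology}

The results and the text of this paper were produced by an AI model. The proofs have not been checked by computer.

\appendix

\section{Lower Bounds for Thrifty-Greedy}
\label{app:tg}

We show that neither interval in Theorem~\ref{thm:third} can be extended, and that the ratio of Thrifty-Greedy on $(0,1/2]$ is $2$. All bins have unit capacity.

\subsection{Items Larger Than \texorpdfstring{$1/3$}{1/3}}

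Let $N\ge1$. Take sizes $0<x_i<y_i\le1/2$, for $0\le i\le N$, such that
\[
  2y_i+x_i>1
  \quad\text{and}\quad
  y_i+x_{i-1}<y_{i-1}
  \qquad(1\le i\le N).
\]
Put $z_i=1-2y_i-x_{i-1}$ for $1\le i\le N$. Then $z_i+y_{i-1}+y_i>1$ and $0<z_i<x_i$. We name the items by their sizes, none of which exceeds $y_0$. The input is as follows.
\begin{itemize}
\item At time $0$: a tight load $1-y_0$, an item $x_0$ with deadline $3$, and an item $y_0$ with deadline $4$.
\item At time $3i$, for $1\le i\le N$: a tight item $z_i$, and two items $y_i$ with deadlines $3i+2$ and $3i+4$.
\item At time $3i+2$, for $1\le i\le N$: an item $x_i$ with deadline $3i+3$.
\item At time $3N+3$: a tight load $1-x_N$.
\end{itemize}

At time $0$, Thrifty-Greedy packs the load with $x_0$ and skips $y_0$. At time $3i$, it packs $z_i$ with the remaining $y_{i-1}$ and skips both items $y_i$. At time $3i+2$, it packs one $y_i$ with $x_i$ and skips the other. The last load and the remaining $y_N$ take two more bins. The total is $2N+3$.

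Offline, pack the first load with $y_0$, pack $\{x_{i-1},z_i,y_i,y_i\}$ at time $3i$, and pack the last load with $x_N$. This takes $N+2$ bins.

For $N=1$ and small $\eta>0$, we may choose
\[
  y_0=1/3+3\eta,\quad x_0=\eta,\quad y_1=1/3+\eta,\quad x_1=1/3 .
\]
So the ratio of Thrifty-Greedy on $(0,\alpha]$ is at least $5/3$ for every $\alpha>1/3$.

For arbitrary $N$, we may choose $y_i=1/2-5^i\eta$ and $x_i=3\cdot5^i\eta$, where $0<5^N\eta<1/8$. Since $(2N+3)/(N+2)\to2$, the ratio on $(0,1/2]$ is at least $2$. By \cite[Theorem~4]{chhy}, it is exactly $2$.

\subsection{Items Smaller Than \texorpdfstring{$1/3$}{1/3}}

An arbitrarily small perturbation of $\{1/3,2/3\}$ already breaks the guarantee of $3/2$. For small $\eta>0$, consider the following input.
\begin{itemize}
\item At time $0$: items $A,B,C$ of sizes $1/3-\eta$, $1/3-\eta$, $2/3+\eta$, with deadlines $0,1,2$.
\item At time $1$: items $D,E,F$ of sizes $1/3$, $1/3$, $1/3+\eta$, with deadlines $1,3,4$.
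\item At time $3$: two tight items $G,H$ of size $1/3$.
\end{itemize}
Thrifty-Greedy packs $\{A,B\}$, $\{D,E\}$, $\{C\}$, $\{G,H\}$, and $\{F\}$ at times $0,1,2,3,4$. Offline, we pack $\{A,C\}$, $\{B,D,F\}$, and $\{E,G,H\}$ at times $0,1,3$. So the ratio of Thrifty-Greedy on $[\lambda,1]$ is at least $5/3$ for every $0<\lambda<1/3$.

\end{document}
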